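# A Short Proof of an Impossibility Result in Automata-Theoretic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning can pursue an ω-regular objective once the objective has been turned into scalar rewards. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak showed that a deterministic automaton has a memoryless translation to a convex aggregator only if its accepting and its rejecting eventual sets are closed under union. This excludes Rabin automata.

We derive their theorem from a single inequality on a deterministic MDP with two decision states. The proof never forms a union, and it yields more: both families are upward-closed. We also examine what remains true for translations that preserve only optimal strategies.

## 1 Introduction

Reinforcement learning (RL) optimizes numbers, while requirements on long-run behavior are more easily stated as ω-automata. The most economical link between the two attaches rewards to the transitions of the automaton and uses no further memory. Such a scheme was proposed for Rabin automata in [14]. It was refuted in [7], which gave a correct scheme for Büchi acceptance. Hahn et al. [8, Theorem 3] then identified a general obstacle: a memoryless translation to a convex aggregator forces the accepting and the rejecting eventual sets to be closed under union. *The purpose of this paper is to give a simpler proof of that theorem.*

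The argument in [8] uses an MDP that generates all label sequences. Given $n$ eventual sets, it takes $n$ stationary strategies, in general randomized, that settle in the respective sets. It then takes a convex combination that covers their union. It also needs convexity to extend from optimal to ε-optimal strategies, which the definition of convexity does not provide.

We keep the idea of combining optimal strategies and dispense with the rest. Take *two copies of the same accepting loop* and connect them by any loop that contains it. Settling in either copy is optimal, while choosing between the copies at random traverses the larger loop forever. Convexity therefore makes the larger loop accepting. Two explicit positional strategies suffice, and only exact optimality is involved.

Two definitions in [8] need care. Convexity is meant for minimization as well as maximization, as in the original proof, and we show that this is necessary. The definition of translation, read literally, cannot be satisfied. We do not exploit this defect. We assume only a satisfiable consequence of that definition.

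Sections 2–4 fix notation for automata, closure properties, and MDPs. Sections 5.1 and 5.2 contain the proof. Section 5.3, on which the proof does not depend, treats translations that preserve only optimality. Section 6 discusses related work.

## 2 Omega-Automata

A *deterministic ω-automaton* $\mathcal A=\langle\Sigma,Q,q_0,\delta,\alpha\rangle$ has a finite alphabet $\Sigma=2^{AP}$, a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$, and an acceptance condition $\alpha$. For $w\in\Sigma^\omega$, let $\mathrm{Inf}(w)$ be the set of states that the run on $w$ visits infinitely often. Whether $\alpha$ accepts the run depends only on this set.

For instance, a *Rabin* condition is a list of pairs $\langle R_i,G_i\rangle$ of sets of states. It accepts when, for some $i$, the set $\mathrm{Inf}(w)$ avoids $R_i$ and meets $G_i$.

## 3 Closure Properties of Eventual Sets

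**Definition 1 (Eventual Sets).** The sets $\mathrm{Inf}(w)$ are called *eventual*. They form a family $\mathcal E$, which $\alpha$ divides into the accepting sets $\mathcal E_a$ and the rejecting sets $\mathcal E_r$.

**Definition 2 (Closure).** A family $\mathcal F\subseteq\mathcal E$ is *closed under union* if it contains every eventual set that is a union of its members. It is *upward-closed* if it contains every eventual set that includes one of its members.

An upward-closed family is clearly closed under union.

For $q\in E\in\mathcal E$, a *tour of $E$ from $q$* is a nonempty word that leads from $q$ back to $q$ through exactly the states of $E$. Tours exist. In a run with eventual set $E$, wait until only states of $E$ occur, and cut out a long enough segment between two visits to $q$.

*Example 1.* Let $\mathcal B$ have the alphabet $\{a,b\}$ and two states $q_a,q_b$ that record the last letter read. It accepts when both states recur. Then $\mathcal E_a=\{\{q_a,q_b\}\}$ is upward-closed, while $\mathcal E_r=\{\{q_a\},\{q_b\}\}$ is not closed under union.

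## 4 Markov Decision Processes

An MDP has finitely many states and actions, an initial state, and a distribution over successors for each state and enabled action. In a *labeled* MDP, each state $s$ carries a letter $L(s)\in\Sigma$. A path $s_0,\dots,s_n$ then *spells* $L(s_0)\cdots L(s_{n-1})$.

### 4.1 Strategies

A *strategy* maps finite runs to distributions over enabled actions. It is *stationary* if it depends only on the last state, and *positional* if it also does not randomize.

There are two ways to blend strategies $\sigma$ and $\tau$ with weights $1-t$ and $t$.

- Their *convex combination* plays $(1-t)\sigma(r)+t\tau(r)$ after each finite run $r$. It tosses a fresh coin at every step.
- Their *lottery* tosses one coin at the start and follows the selected strategy forever. Its distribution on runs is $(1-t)\Pr_\sigma+t\Pr_\tau$.

A lottery is realized by an ordinary strategy (cf. [9]). After $r$, weight $\sigma(r)$ and $\tau(r)$ in proportion to $(1-t)\Pr_\sigma(r)$ and $t\Pr_\tau(r)$. Induction on $r$ gives the stated distribution.

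### 4.2 Optimal Strategies Against Scalar Rewards

In a *rewardful* MDP, each transition emits a color from a set $\mathcal C$, drawn from a distribution attached to that transition. An *aggregator* is a function $\mathrm{Agg}:\mathcal C^\omega\to\mathbb R$. We write $V_\sigma(s)$ for its expectation under $\sigma$ from $s$. As in [8], these expectations are treated as well-defined real numbers. A strategy $\sigma$ is *maximal* if $V_\sigma(s)\ge V_\tau(s)$ for all strategies $\tau$ and states $s$.

**Definition 3 (Convex Aggregators).** $\mathrm{Agg}$ is *max-convex* if, in every rewardful MDP, convex combinations of maximal stationary strategies are maximal. It is *min-convex* if $-\mathrm{Agg}$ is max-convex, and *convex* if it is both.

Definition 7 of [8] speaks of "optimal" strategies, and the proof of Theorem 3 there applies it to both maximal and minimal ones. Definition 3 makes this explicit.

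## 5 Memoryless Reward Translations

### 5.1 Monotone Translations

Fix a nonempty parameter set $\Theta$. A *reward assignment* $f$ gives a distribution over colors for each transition of $\mathcal A$ and each $\theta\in\Theta$.

The *product* of a labeled MDP $\mathcal M$ with $\mathcal A$ starts in $(s_0,q_0)$. When $\mathcal M$ moves from $s$ to $s'$, the product moves from $(s,q)$ to $(s',q')$, where $q'=\delta(q,L(s))$, and emits a color drawn from $f(q,L(s),q',\theta)$. We keep only its reachable states. For such a state $z$, let $P_\sigma(z)$ be the probability of acceptance under $\sigma$, and let $V^\theta_\sigma(z)$ be the expected aggregate.

In [8, Definition 8], $\alpha\hookrightarrow\mathrm{Agg}$ means that some $f$ satisfies, for all $\mathcal M$, $\sigma$, $\tau$, and $z$,

$$P_\sigma(z)<P_\tau(z)\iff\forall\varepsilon>0\ \exists\theta:\ V^\theta_\sigma(z)<V^\theta_\tau(z)+\varepsilon.\tag{1}$$

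We need only the following property.

**Definition 4 (Monotone Translation).** The assignment $f$ is a *monotone translation* to $\mathrm{Agg}$ if for every $\mathcal M$ there is a $\theta$ such that, for all $\sigma$, $\tau$, and $z$,

$$P_\sigma(z)<P_\tau(z)\implies V^\theta_\sigma(z)<V^\theta_\tau(z).$$

Condition (1) implies monotonicity. Indeed, if $P_\sigma(z)<P_\tau(z)$, then the left side of (1) fails for the pair $(\tau,\sigma)$. Hence some $\varepsilon>0$ satisfies $V^\theta_\tau(z)\ge V^\theta_\sigma(z)+\varepsilon$ for every $\theta$.

*Remark 1.* For $\sigma=\tau$, the left side of (1) is false and the right side is true, so (1) needs repair. One may exempt pairs with equal acceptance probability, or write $\le$ on the left, or drop $\varepsilon$ and fix one parameter per MDP. Each of these versions still implies monotonicity, so our proof covers them all.

### 5.2 Conditions for Monotone Translations

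**Theorem 1.** *Let the deterministic automaton $\mathcal A$ have a monotone translation to $\mathrm{Agg}$. If $\mathrm{Agg}$ is max-convex, then $\mathcal E_a$ is upward-closed. If it is min-convex, then $\mathcal E_r$ is upward-closed.*

```
              u                  u
              ↺        v         ↺
   ── x ──►   h0  ──────────►   h1
                  ◄──────────
                       v
```

**Fig. 1.** The MDP of Theorem 1. Each arrow is a deterministic path that spells the given word.

*Proof.* Suppose that $D\subseteq E$ with $D\in\mathcal E_a$ and $E\in\mathcal E_r$. Pick $q\in D$, a nonempty word $x$ leading from $q_0$ to $q$, and tours $u$ of $D$ and $v$ of $E$ from $q$. Replacing $v$ by $uv$, we may assume that $u$ and $v$ begin with the same letter.

In the MDP of Fig. 1, this letter labels the only two decision states, $h_0$ and $h_1$. At $h_i$, action $j\in\{0,1\}$ leads to $h_j$, spelling $u$ if $j=i$ and $v$ otherwise. The automaton is in state $q$ whenever the MDP is at $h_0$ or $h_1$. Fix $\theta$ for this MDP as in Definition 4.

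Let $\sigma_j$ always play $j$, and let $\mu$ be the convex combination of $\sigma_0$ and $\sigma_1$ with equal weights. From every product state $z$, the strategy $\sigma_j$ eventually spells only $u$, so $P_{\sigma_j}(z)=1$. The strategy $\mu$ almost surely spells $v$ infinitely often, so $P_\mu(z)=0$.

For any strategy $\tau$ and $0<t\le1$, the lottery of $\tau$ and $\mu$ with weights $1-t$ and $t$ thus has acceptance probability less than 1. By monotonicity,

$$(1-t)\,V^\theta_\tau(z)+t\,V^\theta_\mu(z)<V^\theta_{\sigma_j}(z)\qquad(j=0,1).$$

Letting $t\to0$ shows that $\sigma_0$ and $\sigma_1$ are maximal. Setting $t=1$ shows that $\mu$ is not. Hence $\mathrm{Agg}$ is not max-convex.

For the second claim, complement $\alpha$ and negate $\mathrm{Agg}$. The translation remains monotone, and the first claim applies. ∎

Since (1) implies monotonicity, and upward closure implies closure under union, the theorem of Hahn et al. follows.

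**Corollary 1 ([8, Theorem 3]).** *For a deterministic automaton and a convex aggregator with $\alpha\hookrightarrow\mathrm{Agg}$, both $\mathcal E_a$ and $\mathcal E_r$ are closed under union.*

**Corollary 2 (cf. [8, Corollary 1]).** *Some deterministic Rabin automaton has no monotone translation to any max-convex aggregator.*

*Proof.* From $q_0$, let $a$ lead to $q_1$ and $b$ to $q_2$. From $q_1$ and $q_2$, let both letters lead back to $q_0$. Under the pairs $\langle\{q_1\},\{q_0\}\rangle$ and $\langle\{q_2\},\{q_0\}\rangle$, the eventual sets $\{q_0,q_1\}$ and $\{q_0,q_2\}$ are accepting and their union is rejecting. Apply Theorem 1. ∎

This completes the proof of the impossibility result. The following converse shows that the hypotheses of Theorem 1 can be met and that its conclusion is sharp.

**Proposition 1.** *If $\mathcal E_a$ is upward-closed, then some max-convex aggregator and parameter-free reward assignment give $V_\sigma=P_\sigma$ in every product.*

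*Proof.* Let each transition emit its source state in $\mathcal A$. Let $\mathrm{Agg}$ be 1 if the set of recurring colors includes a member of $\mathcal E_a$, and 0 otherwise. Upward closure gives $V_\sigma=P_\sigma$.

In any rewardful MDP, let $\sigma_0,\sigma_1$ be maximal stationary strategies, with common value function $W$. Let $\mu$ combine them with positive weights. As $\mathrm{Agg}$ ignores prefixes, $W$ is harmonic (equal to its one-step expectation) under both strategies, and hence under $\mu$. So is $V_\mu$ under $\mu$. Thus $V_\mu-W$ is constant on each recurrent class of $\mu$.

Such a class contains a recurrent class of $\sigma_0$, whose colors all recur almost surely under $\mu$. So $V_\mu-W\ge0$ on every recurrent class of $\mu$, and by harmonicity everywhere. Hence $\mu$ is maximal. ∎

*Remark 2.* An assignment with $V_\sigma=P_\sigma$ meets every repaired version of (1) in Remark 1. Applied to Example 1, Proposition 1 therefore shows that max-convexity alone does not make $\mathcal E_r$ closed under union. The two-sided reading of convexity is necessary.

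### 5.3 Conditions for Optimality-Preserving Translations

Theorem 1 shows that (1) is very demanding: with a convex aggregator, it excludes even some Büchi automata. The positive results collected in [8] should therefore be understood through a guarantee on optimal strategies alone (cf. [2]).

**Definition 5 (Preserving Optimality).** The assignment $f$ *preserves optimality* if for every $\mathcal M$ there is a $\theta$ for which each maximal positional strategy of the product maximizes the acceptance probability from the initial state.

*Example 2.* Under this guarantee, Corollary 1 would be false. The automaton $\mathcal B$ of Example 1 accepts exactly when it changes state infinitely often, which is a Büchi condition on transitions. Let these transitions emit 1 with probability $1-\zeta$, let every other emission be 0, and let $\mathrm{Agg}$ be the supremum. By [7, Theorem 3], for each MDP and $\zeta$ close enough to 1, a positional strategy that maximizes the probability of emitting a 1 also maximizes the probability of acceptance.

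This aggregator is convex. A value function shared by two stationary strategies satisfies the reachability equations of any convex combination with positive weights, and it vanishes wherever that combination cannot emit a 1. These conditions have a unique solution [3, Sect. 10.1]. Yet $\mathcal E_r$ is not closed under union.

The two rejecting sets in Example 2 are disjoint. For intersecting sets the conclusion survives, provided that $\mathrm{Agg}$ is *positional*: every rewardful MDP has a maximal positional strategy.

A *stream* $K$ is the law of the color sequence that a finite rewardful Markov chain emits from some state, and $V(K)$ is its expected aggregate. A *block* $w$ is a nonempty finite sequence of color distributions. The stream $wK$ emits $w$ and continues as $K$, and $w^\omega$ repeats $w$ forever. Finite mixtures of streams are streams.

**Lemma 1.** *Let $\mathrm{Agg}$ be positional.*

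1. *If $V(K)\le V(K')$, then $V(wK)\le V(wK')$.*
2. *Suppose also that $\mathrm{Agg}$ is max-convex or that $-\mathrm{Agg}$ is positional. If $Z$ is the stream of independent fair choices between blocks $u$ and $v$, then $V(Z)$ lies weakly between $V(u^\omega)$ and $V(v^\omega)$.*

*Proof.* For part 1, consider the MDP that emits $w$ and then offers a single choice between $K$ and $K'$. If $V(K)<V(K')$, a maximal positional strategy must choose $K'$, and its maximality at the start gives the claim. Now let $V(K)=V(K')$. If $V$ is constant on streams, there is nothing to prove. Otherwise take streams with $V(H)<V(H')$, apply the strict case to $(1-t)K+tH$ and $(1-t)K'+tH'$, and let $t\to0$.

For part 2, assume $V(v^\omega)\le V(u^\omega)$. Consider one decision state with two loops that emit $u$ and $v$. The positional strategies yield $u^\omega$ and $v^\omega$, and a fair coin yields $Z$. Hence $V(Z)\le V(u^\omega)$. If $-\mathrm{Agg}$ is positional, the lower bound follows in the same way.

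Suppose instead that $\mathrm{Agg}$ is max-convex and $V(Z)<V(v^\omega)$. By part 1, $V(wK)$ is a function of $V(K)$. This function respects mixtures, so it is affine, and it fixes $V(w^\omega)$. Thus, for some slope $\lambda_w$,

$$V(wK)-V(w^\omega)=\lambda_w\bigl(V(K)-V(w^\omega)\bigr).\tag{2}$$

Let $w\in\{u,v\}$. If $\lambda_w>1$, consider the stream $G$ that emits $w$ and restarts with probability $1/\lambda_w$, and otherwise continues as $Z$. Substituting (2) into $V(G)=\lambda_w^{-1}V(wG)+(1-\lambda_w^{-1})V(Z)$ gives $V(Z)=V(w^\omega)$, which is false. So $\lambda_u,\lambda_v\le1$. Next, $V(Z)=\frac12V(uZ)+\frac12V(vZ)$ and (2) give

$$\sum_{w\in\{u,v\}}(1-\lambda_w)\bigl(V(w^\omega)-V(Z)\bigr)=0.$$

Hence $\lambda_u=\lambda_v=1$, that is, prefixing $u$ or $v$ changes no value.

Now let the four paths leaving $h_0$ and $h_1$ in Fig. 1 emit the blocks $u$ and $v$. From these two states, a positional strategy yields $u^\omega$, $vu^\omega$, or $v^\omega$. So $\sigma_0$ and $\sigma_1$ are best among positional strategies at $h_0$ and $h_1$, and by part 1 at all other states. They are therefore maximal. Their combination $\mu$ yields $Z$, so $V(Z)=V(u^\omega)$, a contradiction. ∎

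**Theorem 2.** *Let $\mathrm{Agg}$ be as in part 2 of Lemma 1, and let some reward assignment for $\mathcal A$ preserve optimality. If two intersecting eventual sets are both accepting, or both rejecting, then so is their union.*

*Proof.* Let $u_0,u_1$ be tours of the two sets from a common state $q$. Let $x$, of length at least two, lead from $q_0$ to $q$. Build an MDP that spells $x$ along one of two branches, selected by a fair coin at the first step. The last state of branch $i$ offers a single choice: spell $u_i$ forever, or spell independent fair choices between $u_0$ and $u_1$ forever. The second option almost surely has the union as its eventual set.

Fix $\theta$ for this MDP, and identify each $u_i$ with the block it emits from $q$. By part 1 of Lemma 1, choosing a stream of greatest value in each branch is best among positional strategies at every state, and hence maximal. By part 2, one maximal positional strategy takes the random option in some branch, and one takes the periodic option in some branch.

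If the union differed in acceptance from the two sets, one of these strategies would have acceptance probability at most $\frac12$, although probability 1 is attainable. ∎

*Remark 3.* The accepting sets in Corollary 2 intersect, so that Rabin automaton remains untranslatable in this sense. Theorem 2 covers discounted and average reward, which are positional for both maximization and minimization [5, 13]. Average reward needs this alternative because, although listed as convex in [8], it is not max-convex: in Fig. 1, pay 1 along $u$ and 0 along $v$.

## 6 Conclusion

The impossibility theorem, the use of convex combinations to prove it, and the suggestion to negate rewards are due to Hahn et al. [8]. We added the duplicated loop, which replaces an argument about arbitrary unions by one about two nested sets.

The closest relative of Fig. 1 is the two-state XOR example of Abel et al. [1], in which no Markov reward makes exactly two prescribed policies optimal under discounting. Alur et al. [2] and Le et al. [10] prove further negative results for discounted and average rewards. Le et al. also show that translation to average reward is possible with additional memory.

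Perturbing by a lottery is a standard device of utility theory [11]. Part 1 of Lemma 1 is a probabilistic form of the monotonicity property of Gimbert and Zielonka [6], and affine laws like (2) appear in [12, 15]. The random branching in Theorem 2 follows the idea of [7, Example 1], where chance decides which Rabin pair must be pursued. The closure condition in that theorem is the one that characterizes parity acceptance on transitions [4].
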